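# Marginal Boosting Adapted to the Margin Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting can approximate the maximum margin on $N$ examples to accuracy $\varepsilon$ with $O(\log(N)/\varepsilon^2)$ calls of a base learner. Such bounds treat every example as a potential support vector, although most margins at the optimum may lie well above the smallest one. We give an algorithm whose cost is governed by the optimal margin distribution, which it does not need to know. Let $g_n$ be the amount by which the $n$-th optimal margin exceeds the smallest, and let $D$ be the least $T\ge1$ with $\sum_n e^{-T(g_n+\varepsilon)^2}\le T$. The algorithm calls an edge-maximizing base learner $O(D\log(2/\varepsilon))$ times and combines $O(D)$ hypotheses. In particular, if all but $k$ gaps are at least $\Delta$, the error decays geometrically, at an average cost of $O(k+\log(N)/\Delta^2)$ calls per halving. The number of hypotheses is optimal up to a constant factor for every distribution of small gaps. The hypothesis class is arbitrary and may be infinite.

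## 1 Introduction

A boosting algorithm repeatedly hands a weighting of the training examples to a base learner and combines the hypotheses it receives [1]. The *edge* of a hypothesis is its weighted correlation with the labels. The *margin* of an example is its label times the value of the combination. Generalization bounds improve with the margins [19], so one would like the smallest margin to approach its best possible value $\varrho^*$. The costs of interest are the number of calls and the number of hypotheses kept.

Rätsch and Warmuth [17, Theorem 4] showed that Marginal AdaBoost reaches margin $\varrho^*-4\varepsilon$ whenever all edges are at least $\varrho^*$. It makes $O(\log(N)\log(1/\varepsilon)/\varepsilon^2)$ calls and keeps $O(\log(N)/\varepsilon^2)$ hypotheses. AdaBoost$^*_\nu$ [18] and TotalBoost [20] remove the factor $\log(1/\varepsilon)$. SparsiBoost [4] reduces the number of hypotheses to $O(\log(2+N\varepsilon^2)/\varepsilon^2)$. For very small $\varepsilon$, cutting plane methods need $O(N\log(1/\varepsilon))$ calls [14]; see [15] for the transition between such regimes in Euclidean geometry. The lower bounds of [8, 4] leave little room in the worst case.

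None of these guarantees improves when only a few examples are hard. Rates that depend on the size of the optimal face are known for Frank–Wolfe methods [2], but they require a smooth objective, and the minimum margin is not smooth. Geometric rates for matrix games [3] depend on a condition number of the whole matrix.

In this paper we bound both costs in terms of the margin distribution alone. Suppose, for instance, that $O(\log N)$ examples are support vectors and the others have a constant gap. With an edge-maximizing base learner, accuracy $1/N$ then takes $O(\log^2N)$ calls and $O(\log N)$ hypotheses. The worst-case bounds above are all of order $N$ or more in this case. Under the weaker assumption of [17], our bounds remain within a constant factor of the best of them.

Section 2 describes the algorithm, *ProfileBoost*. Section 3 analyzes its subroutine and then proves the main result (Theorem 8). Section 4 evaluates the bound on examples and proves lower bounds (Theorems 10 and 11). We count calls and hypotheses only, and do not bound the computation between calls. Logarithms are natural unless marked, and hidden constants are absolute unless stated otherwise.

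## 2 Boosting with Margin Profiles

We identify a hypothesis $h\in H$ with the vector $\mathbf u=(y_nh(\mathbf x_n))_n\in[-1,1]^N$. Its edge under a weighting $\mathbf d$ in the probability simplex $\mathcal P^N$ is $\mathbf d\cdot\mathbf u$. The margin of a finite convex combination $\mathbf v$ of hypotheses is $\min_nv_n$, and $\varrho^*$ is the supremum of these margins.

If the calls made so far were at $\mathbf d^1,\mathbf d^2,\dots$ and returned $\mathbf u^1,\mathbf u^2,\dots$, put

$$F(\mathbf d)=\max_t\mathbf d\cdot\mathbf u^t,\qquad \hat\varrho=\min_{\mathbf d\in\mathcal P^N}F(\mathbf d),\qquad \hat\gamma=\min_t\mathbf d^t\cdot\mathbf u^t,$$

$$P_\tau=\{\mathbf d\in\mathcal P^N:F(\mathbf d)\le\hat\gamma+\tau\}.$$

These quantities are updated after every call. The set $P_\tau$ contains the weightings that still look hard at accuracy $\tau$. Neither $\hat\gamma-\hat\varrho$ nor $P_\tau$ can grow.

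The algorithm tries to show that all hard weightings are concentrated on about $T$ examples. To express this, let $\psi(x)=e^{-x^2-2x}$, and for $T\ge1+\log N$ define

$$C_T=\Big\{\mathbf a\in[0,4]^N:\sum_n\psi(\sqrt T\,a_n)\le T\Big\},\qquad \sigma_T(\mathbf d)=\min_{\mathbf a\in C_T}\mathbf a\cdot\mathbf d .$$

We call the elements of $C_T$ *profiles*. A profile is a guess of the gaps in which only $O(T)$ entries are small. It divides the examples into the set $A=\{n:a_n<T^{-1/2}\}$ and its complement $B$.

Each call is made at a center of a convex set of weightings. Given $\tau$, $T$ and $\mathbf a$, put $\kappa=2^{-11}$ and $s=\kappa\tau/\sqrt T$. Let $\varphi(z,x)=z\log(z/x)-z+x$ be the unnormalized relative entropy, which is nonnegative and jointly convex. For $\xi\in\mathbb R^A\times(0,\infty)^B$ define

$$R(\mathbf d,\xi)=\pi\sum_{n\in A}\Big(\xi_n-\frac{d_n}{s}\Big)^2+\sum_{n\in B}\varphi\Big(\frac{d_n}{\kappa\tau a_n},\,\xi_n\Big).$$

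This function is jointly convex, and strictly convex in $\mathbf d$. On a nonempty compact convex set $K\subseteq\mathcal P^N$ it has a unique minimizer $\mathbf d(\xi)$, which is continuous in $\xi$. The *potential* and the *center* of $K$ are

$$W(K)=\int e^{-R(\mathbf d(\xi),\xi)}\,d\xi,\qquad \mathbf q(K)=\frac1{W(K)}\int\mathbf d(\xi)\,e^{-R(\mathbf d(\xi),\xi)}\,d\xi\ \in K .$$

We set $W(\emptyset)=0$. Lemma 4 shows that the integrals are finite on the sets we use.

The subroutine has two modes. One narrows the interval $[\hat\varrho,\hat\gamma]$, and the other localizes the hard weightings.

| mode | goal | working set $K$ |
|---|---|---|
| narrow | $\hat\gamma-\hat\varrho\le\tau$ | $\{\mathbf d\in\mathcal P^N:F(\mathbf d)\le\hat\gamma-\tau/2\}$ |
| localize | $\sigma_T\le8\tau$ on $P_\tau$ | $\{\mathbf d\in P_\tau:\sigma_T(\mathbf d)\ge6\tau\}$ |

**Algorithm 1** The subroutine Cut

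1. **Input:** scale $\tau$, dimension guess $T$, mode.
2. **Initialize:** fix a profile $\mathbf a\in C_T$ that minimizes $\max_{\mathbf d\in P_\tau}\mathbf a\cdot\mathbf d$.
3. **Do while** the goal is not met:
   - (a) Call the base learner at $\mathbf q=\mathbf q(K)$ and obtain $\mathbf u$.
   - (b) Update $F,\hat\varrho,\hat\gamma,P_\tau$ and $K$.
   - (c) If the mode is localize and $\mathbf q\cdot\mathbf u<\hat\gamma+2\tau$, stop and report failure.

A failure will turn out to mean that $T$ was too small. The main algorithm therefore doubles $T$ whenever one occurs.

**Algorithm 2** ProfileBoost

1. **Input:** the sample and an accuracy $\varepsilon\in(0,1]$.
2. **Initialize:** call the base learner at the uniform weighting. Set $T=1+\log N$ and $J=\lceil\log_2(1/\varepsilon)\rceil$.
3. **Do for** $\tau=2^J\varepsilon,\,2^{J-1}\varepsilon,\dots,\varepsilon$:
   - (a) Run Cut$(\tau,T,\text{narrow})$.
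   - (b) Run Cut$(\tau,T,\text{localize})$. If it fails, double $T$ and repeat (b).
4. Find $\mathbf a\in C_T$ and a combination $\mathbf v$ of the returned hypotheses with $v_n\ge\hat\varrho-\varepsilon+a_n/8$ for all $n$.
5. **Output:** the sparse version of $\mathbf v$ given by Lemma 7.

Several ingredients have predecessors. Sublevel sets of $F$ are used in the level method [9], and TotalBoost [20] queries their relative entropy projection. Martínez-Rubio and Guzmán [13] query an average of randomly perturbed regularized minimizers, and bound its movement. Volumes of thickened sets serve as potentials at several scales in [11]. What we add is the localization step, and a potential that uses volume on $A$ and entropy on $B$ at the sum of their costs.

## 3 Detailed Analysis

### 3.1 Weak learning and gaps

**Theorem 1 (von Neumann's Min-Max Theorem).** *For nonempty compact convex $X,Y\subset\mathbb R^N$, we have $\min_{\mathbf x\in X}\max_{\mathbf y\in Y}\mathbf x\cdot\mathbf y=\max_{\mathbf y\in Y}\min_{\mathbf x\in X}\mathbf x\cdot\mathbf y$.*

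Thus $\hat\varrho$ is the best margin of a combination of the returned hypotheses.

We call $\mathbf g\in[0,2]^N$ a *gap vector* of the base learner if every answer $\mathbf u$ to a weighting $\mathbf d$ satisfies

$$\mathbf d\cdot\mathbf u\ \ge\ \varrho^*+\mathbf d\cdot\mathbf g.\tag{1}$$

The answers may depend on earlier calls. The assumption of [17] is the case $\mathbf g=\mathbf 0$. A base learner that maximizes the edge does at least as well as any maximum margin combination $\mathbf v^*$, so it satisfies (1) with $g_n=v_n^*-\varrho^*$.

From now on we assume (1). It implies $\hat\varrho\le\varrho^*\le\hat\gamma$, so $P_\tau$ is never empty. The *effective dimension* at accuracy $\delta$ is

$$D(\delta)=\min\Big\{T\ge1:\ \sum_{n=1}^Ne^{-T(g_n+\delta)^2}\le T\Big\}.$$

It is nonincreasing in $\delta$ and at most $N$.

**Lemma 2.** *Let $T\ge1+\log N$.*

1. *$C_T$ is compact and convex. The function $\sigma_T$ is concave and continuous, takes values in $[0,1]$, and is nonincreasing in $T$.*
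2. *Every $\mathbf a\in C_T$ satisfies $|A|\le e^3T$ and $\sum_{n\in B}e^{-3Ta_n^2}\le T$.*
3. *If $\tau\le2$ and $T\ge D(\tau)$, then every answer $\mathbf u$ to $\mathbf d$ satisfies $\mathbf d\cdot\mathbf u\ge\varrho^*+\sigma_T(\mathbf d)-\tau$.*

*Proof.* On $[0,\infty)$ the function $\psi$ is decreasing and convex. So $C_T$ is convex and grows with $T$. It contains the all-ones vector $\mathbf 1$, because $Ne^{-T}\le T$. This gives (1) of the lemma. Part 2 follows from $\psi(x)\ge e^{-3}$ for $x\le1$ and $\psi(x)\ge e^{-3x^2}$ for $x\ge1$. For part 3, the bound $\psi(x)\le e^{-x^2}$ gives $\mathbf g+\tau\mathbf 1\in C_T$. Hence $\sigma_T(\mathbf d)\le\mathbf d\cdot\mathbf g+\tau$, and the definition of a gap vector applies. □

### 3.2 Convergence properties of Cut

The potential $W$ changes with the profile. To compare different runs we use the Wills functional [7] of the projection $K_A$ of $K$ onto the coordinates in $A$:

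$$V_{A,s}(K)=\int_{\mathbb R^A}e^{-\pi\operatorname{dist}(\xi,\,K_A/s)^2}\,d\xi .$$

The distance is Euclidean, and $V_{\emptyset,s}=1$.

**Lemma 3.** *Let $K\subset\mathbb R^N$ be nonempty and compact.*

1. *$V_{A,s}$ is translation invariant, monotone under inclusion, and at least $1$.*
2. *For $\lambda\ge1$, $V_{A,s/\lambda}(K)=V_{A,s}(\lambda K)\le\lambda^{|A|}V_{A,s}(K)$.*
3. *For disjoint $A,A'$, $V_{A,s}(K)\le V_{A\cup A',s}(K)\le V_{A,s}(K)\,V_{A',s}(K)$.*
4. *If $K\subseteq\mathcal P^N$ and $\sum_{n\in A}d_n\le Ms$ on $K$, then $V_{A,s}(K)\le e^M3^{|A|}$.*

*Proof.* Invariance and monotonicity are immediate, and a single point has value $1$. For part 2, substitute $\xi=\lambda\xi'$.

For the left inequality in part 3, fix $\xi_A$ and a point of $K$ that attains the distance on $A$. Use this point to bound the distance on $A\cup A'$, and integrate over $\xi_{A'}$. The right inequality follows from $K_{A\cup A'}\subseteq K_A\times K_{A'}$.

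For part 4, use $\pi(\xi_n-d_n/s)^2\ge|\xi_n|-d_n/s-\frac1{4\pi}$ and $2e^{1/(4\pi)}\le3$. □

For the rest of this subsection fix $\tau$, $T$ and $\mathbf a\in C_T$. Write $V=V_{A,s}$ and $Q=\{\mathbf d\in\mathcal P^N:\mathbf a\cdot\mathbf d\le16\tau\}$. On $Q$, the examples in $B$ contribute only $O(T)$ to $\log W$, however many there are.

**Lemma 4.** *For nonempty compact convex $K\subseteq Q$,*

$$V(K)\le W(K)\le e^{(2+48/\kappa)T}\,V(K).$$

*Proof.* For $z>0$,

$$\int_0^\infty e^{-\varphi(z,x)}dx=\int_0^\infty(x/z)^ze^{z-x}dx\ge\int_z^\infty e^{z-x}dx=1,$$

and for $z=0$ the integral equals $1$. Fix $\xi_A$, and bound $\min_KR$ by its value at a point attaining $\operatorname{dist}(\xi_A,K_A/s)$. Integrating over $\xi_B$ and then over $\xi_A$ gives the lower bound.

For the upper bound, let $w_n=e^{-3Ta_n^2}\le e^{-3}$ for $n\in B$. Since $\varphi(z,w_nx)\ge0$, we have $\varphi(z,x)\ge(1-w_n)x-z\log(1/w_n)$. So for all $\mathbf d\in K$,

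$$R(\mathbf d,\xi)\ge\pi\operatorname{dist}(\xi_A,K_A/s)^2+\sum_{n\in B}(1-w_n)\xi_n-\frac{3T\,\mathbf a\cdot\mathbf d}{\kappa\tau}.$$

The last fraction is at most $48T/\kappa$. By Lemma 2, $\prod_{n\in B}(1-w_n)^{-1}\le e^{2\sum w_n}\le e^{2T}$. Integration finishes the proof. □

The next result plays the role that Grünbaum's inequality [5] plays for the center of gravity. Its second step is the classical one-dimensional argument for that inequality.

**Theorem 5.** *Let $K\subseteq Q$ be nonempty, compact and convex, with center $\mathbf q$. For $\mathbf u\in[-1,1]^N$ let $K^-=\{\mathbf d\in K:\mathbf d\cdot\mathbf u\le\mathbf q\cdot\mathbf u-\tau/2\}$. Then $W(K^-)\le e^{-1/4}W(K)$.*

*Proof.* We first show that $R$ is strongly convex in $\mathbf d$. At an inner point $\mathbf d$ of a segment in $Q$ with direction $\mathbf z$, the second derivative is

$$R''=\sum_{n\in A}\frac{2\pi z_n^2}{s^2}+\sum_{n\in B,\ z_n\ne0}\frac{z_n^2}{\kappa\tau a_nd_n}.$$

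By Cauchy–Schwarz and Lemma 2,

$$\|\mathbf z\|_1^2\le R''\Big(\frac{|A|s^2}{2\pi}+\kappa\tau\,\mathbf a\cdot\mathbf d\Big)\le R''\tau^2\Big(\frac{e^3\kappa^2}{2\pi}+16\kappa\Big)\le\frac{R''\tau^2}{64}.$$

As $\mathbf d(\xi)$ minimizes $R(\cdot,\xi)$ on $K$, it follows that

$$R(\mathbf d,\xi)\ge R(\mathbf d(\xi),\xi)+32\|\mathbf d-\mathbf d(\xi)\|_1^2/\tau^2\qquad(\mathbf d\in K).\tag{2}$$

Second, put $G(y)=W(\{\mathbf d\in K:\mathbf d\cdot\mathbf u\ge y\})/W(K)$ and $y_0=\mathbf q\cdot\mathbf u$. We claim that $p:=G(y_0)\ge1/e$.

The function $(\xi,y)\mapsto\min\{R(\mathbf d,\xi):\mathbf d\in K,\ \mathbf d\cdot\mathbf u\ge y\}$ is convex, being a partial minimum of a convex function. Marginals of log-concave functions are log-concave [16], so $G$ is log-concave. Also $G(-1)=1$ and $G\le1$.

Draw $\xi$ with density $e^{-R(\mathbf d(\xi),\xi)}/W(K)$ and let $Y=\mathbf d(\xi)\cdot\mathbf u$, so that $\mathbb EY=y_0$. When $Y\ge y$, the constraint $\mathbf d\cdot\mathbf u\ge y$ leaves the minimum unchanged. Hence $\Pr(Y\ge y)\le G(y)$, and

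$$y_0\le-1+\int_{-1}^\infty G(y)\,dy.\tag{3}$$

We may assume $p<1$. Then $Y<y_0$ with positive probability, and therefore also $Y>y_0$ with positive probability. So $y_0>-1$ and $\log G$ is finite near $y_0$. A tangent to $\log G$ gives $G(y)\le pe^{-\lambda(y-y_0)}$, where $\lambda>0$ because $G(-1)=1$. This bound equals $1$ at $y_1=y_0-\log(1/p)/\lambda\ge-1$. Now (3) yields $y_0\le y_1+1/\lambda$, which proves the claim.

Finally, let $K^+=\{\mathbf d\in K:\mathbf d\cdot\mathbf u\ge y_0\}$. The sets $K^-$ and $K^+$ are at $\ell_1$-distance at least $\tau/2$. For each $\xi$, one of them is therefore at distance at least $\tau/4$ from $\mathbf d(\xi)$. By (2), its integrand is at most $e^{-2}$ times that of $K$. The integrand of the other is at most that of $K$. Hence $W(K^-)+W(K^+)\le(1+e^{-2})W(K)$. The theorem follows from $1+e^{-2}-e^{-1}<e^{-1/4}$. □

**Corollary 6.** *Suppose Cut is started with $\sigma_T\le16\tau$ on $P_\tau$. Then it terminates. If $P$ and $\bar P$ denote $P_\tau$ at the start and at the end, the number of calls is at most*

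$$4\log V(P)-4\log V(\bar P)+O(T).$$

*Proof.* By Theorem 1, the profile chosen in step 2 satisfies $P\subseteq Q$. Let $K_1\supseteq K_2\supseteq\cdots$ be the working sets at the successive calls. They are compact convex subsets of $P$.

While the goal is not met, there is a point $\mathbf d^\circ$ with

$$\tfrac34\mathbf d^\circ+\tfrac14P_\tau\subseteq K.\tag{4}$$

In narrow mode, take a minimizer of $F$. It has $F(\mathbf d^\circ)<\hat\gamma-\tau$, and (4) follows from convexity of $F$. In localize mode, take $\mathbf d^\circ\in P_\tau$ with $\sigma_T(\mathbf d^\circ)>8\tau$, and use that $\sigma_T$ is concave and nonnegative. In particular, no $K_t$ is empty.

Suppose call $t$ does not end the run, and let $\mathbf d\in K_{t+1}$. In narrow mode, $\mathbf d\cdot\mathbf u\le\hat\gamma-\tau/2\le\mathbf q\cdot\mathbf u-\tau/2$. In localize mode, $\mathbf d\cdot\mathbf u\le\hat\gamma+\tau\le\mathbf q\cdot\mathbf u-\tau$. So Theorem 5 applies in both modes. If an $m$-th call is made, Lemma 4 gives

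$$1\le V(K_m)\le W(K_m)\le e^{-(m-1)/4}W(K_1)\le e^{-(m-1)/4+O(T)}V(P).$$

Thus the run is finite. If $m$ is its last call, then (4) and Lemma 3 give $V(\bar P)\le4^{|A|}V(K_m)$. The bound follows since $|A|\le e^3T$. It is trivial if no call is made. □

### 3.3 Convergence of ProfileBoost

To thin out the final combination we use repeated discrepancy rounding, as in SparsiBoost [4], but with a separate tolerance for each example. We need the partial coloring theorem of Lovett and Meka [12]:

> If $\mathbf b_1,\mathbf b_2,\dots\in\mathbb R^m$ are finitely many vectors and $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le m/16$, then some $\mathbf x\in[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$ and satisfies $|\mathbf b_i\cdot\mathbf x|\le c_i\|\mathbf b_i\|_2$ for all $i$.

In [12] these entries are within an arbitrarily small distance of $\pm1$. Compactness gives the form above.

**Lemma 7.** *Let $\mathbf a\in C_T$, and let $\mathbf v=\sum_t\alpha_t\mathbf u^t$ be a convex combination of hypotheses. Then some convex combination $\mathbf v'$ of at most $2^{21}T$ of them satisfies $|v_n'-v_n|\le a_n/8$ for all $n$.*

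*Proof.* Suppose that $M>2^{21}T$ coefficients are nonzero. Let $Z$ index the $\lceil M/2\rceil$ smallest of them. Each is at most $2/M$, so $\sum_{t\in Z}\alpha_t^2\le2/M$. Apply the partial coloring theorem to the following vectors:

- $(\alpha_t)_{t\in Z}$, with threshold $0$;
- $(\alpha_tu_n^t)_{t\in Z}$ for $n\in A$, with threshold $0$;
- $(\alpha_tu_n^t)_{t\in Z}$ for $n\in B$, with threshold $7\sqrt T\,a_n$.

By Lemma 2, the sum in its hypothesis is at most $1+e^3T+T\le|Z|/16$. After negating $\mathbf x$ if necessary, at least $|Z|/4$ of its entries equal $-1$.

Replace $\alpha_t$ by $(1+x_t)\alpha_t$ for $t\in Z$. The result is a convex combination of at most $7M/8$ hypotheses, and $v_n$ moves by at most $7a_n\sqrt{2T/M}$. Repeat until at most $2^{21}T$ hypotheses remain. The total movement of $v_n$ is at most

$$7\cdot2^{-10}a_n\sum_{i\ge0}(7/8)^{i/2}\le a_n/8.\qquad\square$$

**Theorem 8.** *Assume the base learner always achieves an edge of at least $\varrho^*$. Then Algorithm 2 returns a combined hypothesis with margin at least $\varrho^*-2\varepsilon$. Simultaneously for every gap vector $\mathbf g$ of the base learner, the number of calls is*

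$$O\Big(\sum_{j=0}^{J}D(2^j\varepsilon)\Big)\ \le\ O\big(D(\varepsilon)\log(2/\varepsilon)\big),$$

*and the output combines $O(D(\varepsilon))$ base hypotheses.*

*Proof.* We call one pass through step 3 a *phase*. The first phase has $1\le\tau<2$.

*Corollary 6 applies to every run.* In the first phase, $\sigma_T\le1\le\tau$. A later phase at scale $\tau$ follows one that ended with $\sigma_T\le16\tau$ on $P_{2\tau}\supseteq P_\tau$. This bound persists when calls are made or $T$ grows.

*The guess $T$ stays small.* After step 3(a) we have $\varrho^*\ge\hat\varrho\ge\hat\gamma-\tau$. Every center in localize mode has $\sigma_T(\mathbf q)\ge6\tau$. If $T\ge D(\tau)$, Lemma 2 gives

$$\mathbf q\cdot\mathbf u\ge\varrho^*+5\tau\ge\hat\gamma+4\tau,$$

so the run cannot fail. Thus $T$ is doubled only when $T<D(\tau)$, and every phase ends.

For the initial value, $g_n+\tau\le4$ gives $Ne^{-16D(\tau)}\le D(\tau)\le e^{D(\tau)-1}$. Hence $1+\log N\le17D(\tau)$. Since $D$ is nonincreasing, $T\le17D(\tau)$ throughout the phase at scale $\tau$. The values of $T$ over the runs of this phase sum to at most three times the last one, which is $O(D(\tau))$.

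*The number of calls.* Number the runs $i=1,2,\dots$, and give the quantities of Corollary 6 the index $i$. We claim that

$$\log V_1(P_1)=O(T_1),\qquad \log V_{i+1}(P_{i+1})\le\log V_i(\bar P_i)+O(T_{i+1}).\tag{5}$$

The first bound follows from part 4 of Lemma 3, since $\sum_nd_n=1\le(T_1/\kappa)s_1$.

For the second, note that $P_{i+1}\subseteq\bar P_i$ and $s_i/s_{i+1}\in\{1,\sqrt2,2\}$. Parts 1–3 of Lemma 3 give

$$V_{i+1}(P_{i+1})\le2^{|A_{i+1}|}\,V_{A_{i+1},s_i}(\bar P_i)\le2^{|A_{i+1}|}\,V_i(\bar P_i)\,V_{A_{i+1}\setminus A_i,\,s_i}(\bar P_i).$$

Every $\mathbf d\in\bar P_i$ satisfies

$$\sum_{n\notin A_i}d_n\le\sqrt{T_i}\;\mathbf a^i\cdot\mathbf d\le16\tau_i\sqrt{T_i}=\frac{16T_i}{\kappa}\,s_i .$$

Part 4 of Lemma 3, together with $T_i\le T_{i+1}$ and $|A_{i+1}|\le e^3T_{i+1}$, now proves (5).

Add the bounds of Corollary 6 over all runs. By (5) the logarithms telescope, and the last one subtracted is nonnegative. So the number of calls is $O(\sum_iT_i)=O(\sum_jD(2^j\varepsilon))$.

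*The output.* After the last phase, $\hat\varrho\ge\varrho^*-\varepsilon$. By Theorem 1 there is an $\mathbf a\in C_T$ with $\mathbf a\cdot\mathbf d\le8\varepsilon$ on $P_\varepsilon$. This set contains every weighting with $F(\mathbf d)\le\hat\varrho+\varepsilon$. We claim that

$$F(\mathbf d)-\mathbf a\cdot\mathbf d/8\ge\hat\varrho-\varepsilon\qquad\text{for all }\mathbf d\in\mathcal P^N.$$

If $F(\mathbf d)\le\hat\varrho+\varepsilon$, this follows from $F(\mathbf d)\ge\hat\varrho$ and $\mathbf a\cdot\mathbf d\le8\varepsilon$. Otherwise, let $\lambda=\varepsilon/(F(\mathbf d)-\hat\varrho)<1$ and let $\mathbf d^\circ$ minimize $F$. By convexity, $(1-\lambda)\mathbf d^\circ+\lambda\mathbf d\in P_\varepsilon$. As $\mathbf a\ge0$, we get $\lambda\,\mathbf a\cdot\mathbf d\le8\varepsilon$, that is, $\mathbf a\cdot\mathbf d/8\le F(\mathbf d)-\hat\varrho$. This proves the claim.

Theorem 1, applied to the convex hull of the vectors $\mathbf u^t-\mathbf a/8$, shows that step 4 is feasible. Lemma 7 then yields a combination of $O(T)=O(D(\varepsilon))$ hypotheses with margin at least $\hat\varrho-\varepsilon\ge\varrho^*-2\varepsilon$. □

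### 3.4 Infinite hypothesis spaces

The proof uses only the returned hypotheses, so $H$ may be infinite. Nor does $\varrho^*$ have to be attained. The closed convex hull of $H$ in $[-1,1]^N$ is compact, so it contains a vector $\mathbf v^*$ with $\min_nv^*_n=\varrho^*$. Moreover, $\sup_{\mathbf u\in H}\mathbf d\cdot\mathbf u\ge\mathbf d\cdot\mathbf v^*$ for all $\mathbf d$.

Exact maximization of the edge is not needed either. Suppose the base learner always achieves a fraction $\theta\in[0,1]$ of the best possible excess of the edge over $\varrho^*$. Then Theorem 8 applies with $\mathbf g=\theta(\mathbf v^*-\varrho^*\mathbf 1)$.

## 4 Illustration and Lower Bounds

We first evaluate the bound for two kinds of margin distribution.

**Corollary 9.** *Let $k\ge1$. Algorithm 2 makes $O(M\log(2/\varepsilon))$ calls and combines $O(M)$ hypotheses in each of the following cases.*

1. *At most $k$ gaps are smaller than $\Delta$, and $M=k+\log(N)/\Delta^2$.*
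2. *For every $x\ge0$, at most $k+cNx^\beta$ gaps are at most $x$, and $M=k+N^{2/(2+\beta)}$. Here the constants depend on $c,\beta>0$.*

*Proof.* In the first case, $\sum_ne^{-Tg_n^2}\le k+Ne^{-T\Delta^2}$. In the second,

$$\sum_ne^{-Tg_n^2}=\int_0^\infty\#\{n:g_n\le x\}\,2Txe^{-Tx^2}dx\le k+c\,\Gamma(1+\beta/2)\,NT^{-\beta/2}.$$

In both cases $D(\delta)=O(M)$ for all $\delta$. □

The second case needs no separation between the support vectors and the other examples. Take $\beta=1$, which corresponds to a bounded density of margins, with $k\le N^{2/3}$ and $\varepsilon=N^{-1/2}$. We obtain $O(N^{2/3}\log N)$ calls and $O(N^{2/3})$ hypotheses, where the earlier bounds are of order $N$ or more.

Adaptation costs at most a constant factor in the worst case. We always have $D(\delta)\le N$. The inequality $x/(1+x)\le\log(1+x)$ also gives $D(\delta)\le1+\log(1+N\delta^2)/\delta^2$. Summing over the scales shows that the sum in Theorem 8 is always $O(\log(2+N\varepsilon^2)/\varepsilon^2)$.

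Next we show that $D(\varepsilon)$ is the right quantity for each margin distribution separately. For $\mathbf g=\mathbf 0$ this is essentially the lower bound of [4]. We use the following consequence of a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [10]; see also [6, Theorem 1.2].

> There are constants $c_1,C_1>0$ such that for all $p\ge C_1M$ some $X\in\{\pm1\}^{p\times M}$ satisfies $\|X\mathbf z\|_\infty\ge c_1\,\mathbf w\cdot\mathbf z$ for all $\mathbf z,\mathbf w\in\mathbb R^M$ with $\|\mathbf w\|_\infty\le1$ and $\|\mathbf w\|_2^2\le\log(p/M)$.

**Theorem 10.** *There is a constant $c_0>0$ with the following property. Let $0<\varepsilon\le c_0$, and let $\mathbf g\in[0,c_0]^N$ have a zero entry. Then there is a finite class with $\varrho^*=0$ in which $\mathbf g$ is a maximum margin combination, and every convex combination with margin at least $-2\varepsilon$ uses at least $c_0D(\varepsilon)$ hypotheses.*

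*Proof.* Order the gaps so that $0=g_1\le g_2\le\cdots$. Put $b_r=g_r+\varepsilon$, $D=D(\varepsilon)$ and $T=\lfloor cD\rfloor$, where $c>0$ is a small absolute constant. If $T=0$, the class $\{\mathbf g\}$ suffices. Otherwise $D\ge1/c>1$, so $\sum_re^{-Db_r^2}=D$.

Some $r>D/2$ satisfies $e^{-Db_r^2}\ge(D/(4r))^2$. If none did, the sum would be at most $D/2+\frac{D^2}{16}\sum_{r>D/2}r^{-2}\le3D/4$. For this $r$,

$$b_r^2\le2\log(4r/D)/D.\tag{6}$$

Let $M=2T$ and $p=\lfloor(r-1)/2\rfloor\ge r/4$. For small $c$ we have $p/M\ge r/(8cD)\ge\max\{C_1,4r/D\}$. Take $X$ as above and put $\mathbf z^t=\mathbf e_t-\mathbf 1/M$. Define the hypotheses

$$\mathbf u^t=\mathbf g+\tfrac14\,(0,\ X\mathbf z^t,\ -X\mathbf z^t,\ 0,\dots,0)\in[-1,1]^N,\qquad t=1,\dots,M.$$

Their average is $\mathbf g$, and all of them vanish on the first example. So $\varrho^*=0$.

Suppose the coefficient vector $\boldsymbol\alpha$ has at most $T$ nonzero entries. Let $\theta=\min\{1,\sqrt{\log(p/M)/T}\}$. Let $\mathbf w$ equal $-\theta$ on $T$ indices where $\boldsymbol\alpha$ vanishes, and $0$ elsewhere. Then $\mathbf w\cdot(\boldsymbol\alpha-\mathbf 1/M)=\theta/2$. Hence one of the first $r$ examples has margin at most $g_r-c_1\theta/8$.

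By (6), $\theta\ge\min\{1,b_r/\sqrt{2c}\}$. Also $b_r\le2c_0$. Choosing $c$ and then $c_0\le c$ small enough gives $c_1\theta/8>2b_r$. The margin is then below $-2\varepsilon$. So at least $T+1>cD$ hypotheses are needed. □

On this class, every algorithm that combines returned hypotheses needs $\Omega(D(\varepsilon))$ calls, even with an edge-maximizing base learner. Our number of calls is thus within a factor $O(\log(1/\varepsilon))$ of the optimum for each such $\mathbf g$. The next result shows that this factor cannot be removed from Theorem 8 in general. Its first part is a resisting oracle argument in the manner of [14].

**Theorem 11.** *Let $\mathbf g\in[0,\frac12]^N$ have at least $k$ zero entries, where $2\le k\le N/2$. For every deterministic algorithm there are a class with $\varrho^*=0$ and a base learner whose gap vector is a permutation of $\mathbf g$, such that reaching margin $-2\varepsilon$ takes at least*

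$$\max\Big\{\lfloor k/2\rfloor\,L_1,\ \lfloor\log_4(N/2)\rfloor\,L_2\Big\}$$

*calls. Here $L_1=\lfloor\log_4\frac1{2k\varepsilon}\rfloor$ and $L_2=\min\{k,\lfloor\log_3\frac1{3\varepsilon}\rfloor\}$.*

*Proof.* For each of the two terms, assumed positive, we specify that many answers with edge at least $\mathbf d\cdot\mathbf g$. If the algorithm stops early, we continue with arbitrary queries. All later calls are answered by $\mathbf g$, and the class consists of these answers and $\mathbf g$.

We then exhibit a weighting $\mathbf d^*$, supported on zero gaps, under which each specified answer has edge below $-2\varepsilon$. This shows that no combination of these answers is good enough. It also shows $\varrho^*\le0$, while $\mathbf g$ attains margin $0$.

*First term.* Form $\lfloor k/2\rfloor$ pairs of examples with zero gap, and spend $L_1$ calls on each pair in turn. For the current pair keep an interval $I$, initially $[0,1]$, with midpoint $m$. Answer $\pm(1-m,-m)$ on the pair and $g_n$ elsewhere. Choose the sign so that the pair contributes a nonnegative amount to the edge.

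Under weights $(x,1-x)$ the pair contributes $\pm(x-m)$. Replace $I$ by the outer quarter on which this is negative. There it is at most $-4^{-L_1}$. Let $\mathbf d^*$ give all pairs equal weight, each split according to a point of its final interval. Every answer then has edge at most $-2\cdot4^{-L_1}/k\le-4\varepsilon$.

*Second term.* Let $b=\lfloor\log_4(N/2)\rfloor$. We use $L_2$ stages of $b$ calls, and stage $i$ marks one example $n_i$. A stage starts with a set $E$ of $4^b$ unmarked examples. At each call, replace $E$ by its lightest quarter under the queried weighting. Answer $0$ on the marked examples, $-1$ on $E$, and $+1$ elsewhere. At the end of the stage, mark the one example left in $E$.

Each edge is at least half the weight of the unmarked examples. It is therefore at least $\mathbf d\cdot\mathbf g$, once $\mathbf g$ is permuted to vanish on $n_1,\dots,n_{L_2}$. Let $d^*_{n_i}=3^{-i}/Z$, where $Z<1/2$ normalizes. An answer from stage $i$ has edge at most

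$$\Big(-3^{-i}+\sum_{j>i}3^{-j}\Big)\Big/Z\le-3^{-i}\le-3\varepsilon.\qquad\square$$

For small $\varepsilon$ and $\log(1/\varepsilon)\le k\le\varepsilon^{-1/2}$, this lower bound is $\Omega((k+\log N)\log(1/\varepsilon))$. It matches the first case of Corollary 9 when $\Delta$ is constant, and also when $k\ge\log(N)/\Delta^2$.

## 5 Conclusion

We have shown that the cost of maximizing the margin is controlled by an effective dimension of the optimal margin distribution. One algorithm attains the bound without knowing the gaps, the maximum margin or the hypothesis class. For every distribution of small gaps, its ensemble has optimal size up to a constant, and its number of calls is optimal up to a factor $\log(1/\varepsilon)$. For the distributions described after Theorem 11, the number of calls is optimal up to a constant among deterministic algorithms working under assumption (1).

Our constants are large, and the centers are defined by high-dimensional integrals. It remains open whether simple multiplicative updates can achieve the same bounds.
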